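# On the Efficiency-Optimality of Progressive Emptying: A Proof by One Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lee and Eun gave two distributed algorithms, one synchronous and one asynchronous, that convert the self-transitions of a Metropolis-Hastings walk on a finite graph into moves along edges. They showed that both preserve reversibility, improve the walk monotonically in the Peskun ordering, and reach a chain that no reversible chain on the same graph with the same stationary distribution strictly dominates. We derive both theorems, including the expected-time bound for the asynchronous algorithm, from one inequality: on each edge that it updates, a round gains at least a fixed fraction of what any dominating chain could gain. This inequality comes from the "safe" algorithm for packing linear programs. It removes the need to characterize the optimal chains or to track which nodes have stopped. It also shows that the synchronous algorithm converges geometrically, and it covers variants with larger but bounded divisors, which may never stop. A separate short argument shows that the unmodified synchronous algorithm stops within $n-1$ rounds on $n$ nodes.**

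## I. Introduction

**Motivation:** The Metropolis-Hastings (MH) algorithm gives a random walk on a graph a prescribed stationary distribution by rejecting some of its moves. Each rejection leaves the walk where it is. Peskun [2] showed that, among irreducible reversible chains with the same stationary distribution, raising off-diagonal transition probabilities never increases the asymptotic variance of a time average. One would therefore like to move as much probability as possible off the diagonal. Lee and Eun [1] do this by a local procedure that they call *progressive emptying*. Their Theorems 1 and 2 state that its synchronous and asynchronous forms both reach a Peskun-optimal, or efficiency-optimal, chain. Our purpose is to give a simpler proof of these two theorems.

**Related Work:** The argument in [1] first characterizes Peskun-optimal chains as those in which no two neighbors both have a self-transition. It then treats the algorithms separately. For the synchronous one, it verifies detailed balance by an induction with cases for running and stopped nodes, and obtains optimality from the stopping rule. It takes for granted that the algorithm stops. For the asynchronous one, it repeats the induction and checks which end of the selected edge loses its self-transition. We know of no other published proof of these theorems.

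Both update rules have older counterparts in work on vertex cover. Give node $i$ a capacity equal to the stationary mass of its self-transition. The asynchronous rule is then the sequential edge-packing rule of Bar-Yehuda and Even [3]. The synchronous rule is the parallel rule of Khuller, Vishkin and Young [4] with their tolerance set to zero. For positive tolerance, [4] bounds the number of rounds by a potential function, and optimality of a packing is again expressed through saturated nodes.

A single round is also an instance of the safe algorithm of Papadimitriou and Yannakakis [5]. Its approximation guarantee rests on a coordinatewise comparison with an arbitrary feasible solution; see also [6, Secs. 3–4]. We borrow that comparison and prove the case we need in full.

**Contributions:** We apply the comparison of [5] in every round, against a chain that is supposed to dominate the final one. In the synchronous algorithm, the lead of this competitor is at most a constant times the size of the current step. The steps tend to zero, so the competitor has no lead. In the asynchronous algorithm the constant is one, so the lead on an edge vanishes when that edge is first selected. One lemma thus serves both algorithms, and the optimality proofs use neither a characterization of optimal chains nor an argument that self-transitions vanish. The complete proof is in Sections III and IV and relies on no outside result. Section V adds bounds on convergence and stopping that are not in [1].

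## II. Preliminaries

Let $G=(\mathcal N,\mathcal E)$ be a finite, connected, simple graph with $n\ge 2$ nodes, degrees $d_i$, and maximum degree $d_{\max}$. Fix a probability distribution $\boldsymbol\pi$ on $\mathcal N$ with every $\pi_i>0$. Let $\Omega$ be the set of stochastic matrices $\mathbf P$ that vanish on pairs of distinct non-adjacent nodes and are reversible, meaning that $\pi_iP(i,j)=\pi_jP(j,i)$ for all $i,j$.

*Definition 1 (Peskun ordering and optimality [1], [2]):* Write $\mathbf P\preceq\tilde{\mathbf P}$ if $P(i,j)\le\tilde P(i,j)$ whenever $i\ne j$. A matrix $\mathbf P\in\Omega$ is *Peskun-optimal* if the only $\tilde{\mathbf P}\in\Omega$ with $\tilde{\mathbf P}\succeq\mathbf P$ is $\mathbf P$ itself. □

The algorithms below may start from any $\mathbf P_0\in\Omega$, and in particular from any MH chain on $G$ with target $\boldsymbol\pi$. In [1] all chains are also required to be irreducible. Our results include that setting, since a chain that dominates an irreducible chain is irreducible.

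We write $\mathbf P_k$ for the matrix after round $k$ and put $\mathbf P_\infty=\lim_k\mathbf P_k$. The existence of the limit is part of what we prove. When an algorithm stops, this limit is its final matrix, which is how $\mathbf P_\infty$ is defined in [1].

## III. Comparing Reversible Chains: A Flow Perspective

We represent $\mathbf P$ by its stationary flow $F(i,j)=\pi_iP(i,j)$. This identifies $\Omega$ with the compact set $\mathcal F$ of *symmetric* nonnegative matrices that have row sums $\pi_i$ and are supported on the edges and the diagonal. The identification preserves $\preceq$. A member of $\mathcal F$ is determined by its values on the edges.

Given $\mathbf F\in\mathcal F$ and a set of edges $H\subseteq\mathcal E$, let $h_i$ be the number of edges of $H$ at node $i$. The *step on $H$* produces the matrix $\mathbf F'$ with

$$
F'(i,j)=F(i,j)+\min\left\{\frac{F(i,i)}{h_i},\frac{F(j,j)}{h_j}\right\},\qquad \{i,j\}\in H. \tag{1}
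$$

The other off-diagonal entries are unchanged, and the diagonal is adjusted to keep the row sums. In words, each node offers equal shares of its diagonal entry to its edges in $H$, and each edge takes the smaller of its two offers.

## IV. Main Results

### A. Revisiting the Update: One Inequality

*Lemma 1:* The step on $H$ satisfies $\mathbf F'\in\mathcal F$ and $\mathbf F\preceq\mathbf F'$. Moreover, if $\tilde{\mathbf F}\in\mathcal F$ and $\tilde{\mathbf F}\succeq\mathbf F$, then

$$
\tilde F(i,j)-F(i,j)\;\le\;\min\{F(i,i),F(j,j)\}\;\le\;\max\{h_i,h_j\}\,\big(F'(i,j)-F(i,j)\big), \tag{2}
$$

where the left inequality holds on every edge and the right one on every edge of $H$. □

*Proof:* The increments in (1) are nonnegative and symmetric in $i,j$. Row $i$ receives $h_i$ of them, each at most $F(i,i)/h_i$, so $F'(i,i)\ge0$. This proves the first assertion.

Since $\tilde{\mathbf F}\succeq\mathbf F$ and the two matrices have the same row sums,

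$$
\tilde F(i,j)-F(i,j)\le\sum_{l\ne i}\big(\tilde F(i,l)-F(i,l)\big)=F(i,i)-\tilde F(i,i)\le F(i,i).
$$

By symmetry, the same difference is at most $F(j,j)$. The right inequality in (2) follows from (1) on replacing both denominators by their maximum. ■

### B. Efficiency-Optimality of the Distributed Algorithms

We restate each algorithm of [1] before its theorem. In both, off-diagonal entries that are not mentioned stay fixed, and the diagonal completes each row to one.

> **Algorithm 1** (synchronous, round $k\ge1$). Let $m_{k-1}(i)$ count the neighbors $j$ of $i$ with $P_{k-1}(j,j)>0$. For all ordered pairs of neighbors $i,j$ with $P_{k-1}(i,i)P_{k-1}(j,j)>0$, set
> $$P_k(i,j)=P_{k-1}(i,j)+\min\left\{\frac{P_{k-1}(i,i)}{m_{k-1}(i)},\ \frac{\pi_j}{\pi_i}\,\frac{P_{k-1}(j,j)}{m_{k-1}(j)}\right\}.$$

Multiplying by $\pi_i$ shows that round $k$ is the step on the set $H_k$ of edges whose two ends have positive diagonal entries. In [1], a node that meets no such edge halts permanently. This gives the same matrices, because diagonal entries never increase.

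*Theorem 1 (Properties of Algorithm 1):* Let $\mathbf P_0\in\Omega$. For all $k\ge1$, the matrix $\mathbf P_k$ lies in $\Omega$, so it is reversible with respect to $\boldsymbol\pi$, and $\mathbf P_{k-1}\preceq\mathbf P_k$. The limit $\mathbf P_\infty$ exists and is Peskun-optimal. □

*Proof:* By Lemma 1, the flows $\mathbf F_k$ form a $\preceq$-increasing sequence in the compact set $\mathcal F$, so they converge to some $\mathbf F_\infty\in\mathcal F$. Let $\tilde{\mathbf F}\in\mathcal F$ dominate $\mathbf F_\infty$, and hence every $\mathbf F_k$. Then (2) gives

$$
0\le\tilde F(i,j)-F_{k-1}(i,j)\le d_{\max}\big(F_k(i,j)-F_{k-1}(i,j)\big) \tag{3}
$$

on every edge, since outside $H_k$ the minimum in (2) is zero. The right side tends to zero, so $\tilde{\mathbf F}=\mathbf F_\infty$. ■

*Remark 1:* Remark 2 of [1] allows larger divisors, such as $d_i$ in place of $m_{k-1}(i)$. Lemma 1 and its proof remain valid when the divisors $h_i$ in (1) and (2) are replaced by larger numbers. Theorem 1 therefore holds for all such variants whose divisors are bounded by a constant $B$, with $B$ replacing $d_{\max}$ in (3). □

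> **Algorithm 2** (asynchronous, round $k\ge1$). Draw an edge $\{i,j\}$ uniformly, independently of earlier draws. If $P_{k-1}(i,i)P_{k-1}(j,j)>0$, set
> $$P_k(i,j)=P_{k-1}(i,j)+\min\left\{P_{k-1}(i,i),\ \frac{\pi_j}{\pi_i}P_{k-1}(j,j)\right\},$$
> and do the same with $i$ and $j$ exchanged.

This is the step on the single drawn edge. The test can be ignored, since the increment is zero when it fails.

*Theorem 2 (Properties of Algorithm 2):* Let $\mathbf P_0\in\Omega$. For all $k\ge1$, we have $\mathbf P_k\in\Omega$ and $\mathbf P_{k-1}\preceq\mathbf P_k$. Once every edge has been drawn, which happens almost surely, the sequence is constant and its value $\mathbf P_\infty$ is Peskun-optimal. The time $Z=\min\{k\ge0:\mathbf P_k=\mathbf P_\infty\}$ satisfies

$$
\mathbb E\{Z\}\le|\mathcal E|\sum_{l=1}^{|\mathcal E|}\frac1l=\Theta(|\mathcal E|\log|\mathcal E|).\qquad\square
$$

*Proof:* The first assertion is Lemma 1. Let $T$ be the first round by which every edge has been drawn. While $l$ edges remain undrawn, the mean wait for a new one is $|\mathcal E|/l$. Hence $\mathbb E\{T\}=\sum_{l=1}^{|\mathcal E|}|\mathcal E|/l$, and $T$ is almost surely finite.

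Let $\tilde{\mathbf F}\in\mathcal F$ dominate $\mathbf F_T$. Any edge $\{i,j\}$ is drawn in some round $k\le T$, and (2) with $h_i=h_j=1$ gives

$$
\tilde F(i,j)\le F_k(i,j)\le F_T(i,j).
$$

So $\tilde{\mathbf F}=\mathbf F_T$, and $\mathbf P_T$ is Peskun-optimal. Later iterates dominate it and therefore equal it, which gives $Z\le T$. ■

## V. Convergence Speed and Stopping

Theorems 1 and 2 do not depend on this section. We first note that (3) already contains a rate of convergence.

*Corollary 1:* Under Algorithm 1, for all $i\ne j$ and $k\ge1$,

$$
0\le P_\infty(i,j)-P_k(i,j)\le\left(1-\frac1{d_{\max}}\right)^{k}\big(P_\infty(i,j)-P_0(i,j)\big).\qquad\square
$$

*Proof:* On an edge, put $e_k=F_\infty(i,j)-F_k(i,j)\ge0$. Taking $\tilde{\mathbf F}=\mathbf F_\infty$ in (3) gives $e_{k-1}\le d_{\max}(e_{k-1}-e_k)$, that is, $e_k\le(1-1/d_{\max})e_{k-1}$. Iterate and divide by $\pi_i$. On non-edges all terms are zero. ■

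For $0<\varepsilon<1$, every edge thus has at least a $1-\varepsilon$ fraction of its final probability after $\lceil d_{\max}\ln(1/\varepsilon)\rceil$ rounds, whatever the size of the graph.

Next we confirm that Algorithm 1 does stop, so that our $\mathbf P_\infty$ always agrees with that of [1]. Saturation arguments of this kind are familiar for edge packings; see, e.g., [7].

*Proposition 1:* Algorithm 1 makes no update after round $n-1$. □

*Proof:* If $H_k\ne\emptyset$, choose an endpoint $v$ of an edge of $H_k$ with the smallest offer $F_{k-1}(v,v)/h_v$. All $h_v$ of its edges take this offer, so its positive diagonal entry drops to zero and stays there. A nonempty $H_k$ requires two positive diagonal entries, so this happens at most $n-1$ times. Once $H_k$ is empty, nothing changes again. ■

*Example 1:* The variants in Remark 1 need not stop. Let $G$ consist of two triangles sharing one node, let $\boldsymbol\pi$ be uniform, and start from the MH chain with $P_0(i,j)=\min\{1/d_i,1/d_j\}$ on edges. The center has no self-transition, and each outer node has self-transition probability $p_0=1/4$. Only the two outer edges are updated. If all outer nodes use the divisor $b_k$ in round $k$, then $p_k=(1-1/b_k)p_{k-1}$, and each outer edge has transition probability $3/4-p_k$.

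- Algorithm 1 has $b_1=1$ and stops with $p_1=0$. Its output strictly dominates every chain of this form with $p_k>0$.
- With the degree $b_k=2$ as divisor, $p_k=2^{-k}/4$. No iterate is optimal and the stopping rule never applies, but the limit is optimal by Remark 1.
- With $b_k=(k+1)^2$, we get $p_k=(k+2)/(8(k+1))\to1/8$. Here even the limit is not optimal, so the boundedness assumption in Remark 1 cannot simply be dropped. □

## VI. Conclusion

Written in terms of stationary flows, the two algorithms of Lee and Eun repeat the same step on different sets of edges. Symmetry of the step gives reversibility, and inequality (2) gives optimality by bounding the lead of any competitor in terms of the step itself. The same inequality yields a geometric rate for the synchronous algorithm and extends its guarantee to variants with bounded divisors, whether or not they stop.
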